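# The Optimal Task-Uniform Rate of Replay-Free Federated Domain-Incremental Learning: Non-Convex Tasks in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated system that cannot keep old data must still fit one model to all the tasks it has met. We determine how well this can be done when $K$ smooth non-convex tasks arrive in random order. Let $L$ be the smoothness, $\Delta$ the initial gap and $\sigma_T$ the inter-task gradient difference. Up to logarithmic factors, the best dimension-free bound on the expected squared gradient norm of the average seen-task loss is $\sigma_T\sqrt{\Delta L/K}$. (i) A server that stores four vectors attains this rate along the task sequence, under partial participation. (ii) No learner whose memory is polynomial, or even quasi-polynomial, in the model size does better. This holds with unlimited rounds, unlimited computation and complete access to the current task. For i.i.d. tasks, the loss on *future* tasks admits the faster rate $K^{-2/3}$. Without replay, fitting the past is therefore strictly harder than generalizing to the future.

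## 1. Introduction

In federated domain-incremental learning (FDIL), clients receive a sequence of tasks and lose access to each one when the next begins. The aim is a single model that suits all tasks seen so far. For non-convex losses, the usual certificate is a small gradient of the joint loss.

Xu and Li (2026a) call such a certificate a *task-uniform* guarantee and study it for their replay-free method SPECIAL. Their bound has one term that vanishes with the number of rounds and a residual that does not. The residual includes the squared gradient of the earlier tasks at the start of the last task, which is the quantity one set out to control. It is therefore unclear whether the joint gradient can be made small without replay, and how fast. Random task order is the standard setting for positive results on forgetting, but sharp rates in that setting concern linear or convex problems. This leads to our question.

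> *How close to stationarity on all seen tasks can a bounded-memory learner get when the tasks are non-convex and arrive in random order?*

We answer it up to logarithmic factors.

- **A task-uniform rate with no residual.** After $k$ tasks, a simple server-side method has expected squared gradient norm $O(k^{-1/2})$ on their average. It needs no alignment between tasks and no common minimizer.
- **A matching lower bound for all bounded-memory learners.** The bound restricts only the number of bits carried from one task to the next. It covers proximal anchors, stored Hessians, distillation, generative models and bounded replay buffers.

## 2. Problem Formulation

### 2.1 Federated Domain-Incremental Learning in Random Order

An arbitrary collection of $K$ tasks is fixed and then presented in uniformly random order. The $i$-th task to arrive has loss $f_i=\frac1M\sum_{m=1}^M f_{i,m}$ on $\mathbb R^d$, where $f_{i,m}$ belongs to client $m$. After task $k$ the learner reports a model $\theta_k$. We measure

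$$
\mathbb E\|\nabla F_k(\theta_k)\|^2,\qquad F_k=\frac1k\sum_{i\le k}f_i .
$$

The cumulative objective of Xu and Li is $f_{1:k}=kF_k$. Each task lasts $T$ rounds. In each round, independently, $N$ of the $M$ clients are sampled uniformly without replacement.

### 2.2 Bounded-Memory Learners

An *$S$-bit learner* has states $\Pi_0,\dots,\Pi_K\in\{0,1\}^S$, with $\Pi_0$ fixed. The state $\Pi_i$ is any measurable function of $i$, $\Pi_{i-1}$, the entire $i$-th task and the learner's random coins. The model $\theta_i$ is a function of $\Pi_i$ and the coins. The state comprises everything that the server and the clients retain. Work within a task is unrestricted.

## 3. The Algorithm

Put $\sigma^2=\sigma_T^2+\sigma_G^2/(NT)$ and $\kappa=\Delta L/\sigma^2$, with the constants of Section 4.1. The algorithm runs the recursive momentum update of Cutkosky and Orabona (2019) on short windows of tasks. The choice of window length is what makes it optimal.

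For the current task, let $\hat f$ be the average of the $NT$ sampled client losses. Clients only report their gradients at two points chosen by the server.

**Algorithm 1.** For each power of two $k_0\ge8\kappa$, set

$$
\alpha=\sqrt{\kappa/k_0},\qquad n=\lfloor\sqrt\alpha\,k_0/4\rfloor,\qquad \eta=\sqrt\alpha/(4L),
$$

and use the tasks in positions $k_0/2+1,\dots,k_0/2+2n$ as follows.

1. Set $\theta^0=0$. Let $m^0$ be the average of $\nabla\hat f(0)$ over the first $n$ tasks.
2. For $t=0,\dots,n-1$, take the next task and set
$$
\theta^{t+1}=\theta^t-\eta m^t,\qquad m^{t+1}=\nabla\hat f(\theta^{t+1})+(1-\alpha)\big(m^t-\nabla\hat f(\theta^t)\big).
$$
3. For $k_0\le k<2k_0$, report $\theta_k=\theta^{t_*}$, where $t_*$ is drawn in advance uniformly from $\{0,\dots,n-1\}$.

The server stores four vectors, and the clients store nothing. Each update is an $O(1)$-Lipschitz map of $(L\theta,m)$. Hence $O(K+\log(dNT))$ bits per coordinate make rounding errors negligible.

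## 4. Theoretical Analysis

We state the assumptions, the upper bound and the lower bound, and then explain the argument. The proofs are in Appendices B–D.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f_{i,m}$ is $L$-Lipschitz.

**Assumption 2 (Initial gap).** Every task satisfies $f_i(0)-\inf f_i\le\Delta$.

**Assumption 3 (Intra-task difference).** For all $i,m,\theta$, we have $\|\nabla f_{i,m}(\theta)-\nabla f_i(\theta)\|\le\sigma_G$.

**Assumption 4 (Inter-task difference).** For all $i,i',\theta$, we have $\|\nabla f_i(\theta)-\nabla f_{i'}(\theta)\|\le\sigma_T$.

### 4.2 Task-Uniform Convergence

**Theorem 1.** *Suppose Assumptions 1–4 hold and $0<\sigma^2\le\Delta L$. For every $k$ with $16\kappa\le k\le K$, Algorithm 1 satisfies*

$$
\mathbb E\|\nabla F_k(\theta_k)\|^2\le C\sqrt{\frac{\Delta L}{k}\Big(\sigma_T^2+\frac{\sigma_G^2}{NT}\Big)},
$$

*where $C$ is an absolute constant.*

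**Implications.** The error tends to zero as tasks accumulate, although no earlier task is revisited. Partial participation costs only a constant factor once $NT\ge\sigma_G^2/\sigma_T^2$. The reported model depends on only $O(\kappa^{1/4}k^{3/4})$ of the $k$ tasks.

### 4.3 A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $C$, and for every $p\ge1$ a number $K_0(p)$, with the following property. Suppose*

$$
0<\sigma_T^2\le\Delta L,\qquad K\ge\max\{K_0(p),(\Delta L/\sigma_T^2)^6\},\qquad d\ge e^{K^2},\qquad S\le e^{K^p}.
$$

*For every $S$-bit learner there are $K$ tasks on $\mathbb R^d$ that satisfy Assumptions 1–4 with $\sigma_G=0$ and for which, under random order,*

$$
\mathbb E\|\nabla F_K(\theta_K)\|^2\ge\frac{\sigma_T}{(\ln K)^C}\sqrt{\frac{\Delta L}{K}} .
$$

*There is also a distribution over such tasks for which the same bound holds with $K$ i.i.d. draws.*

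**Implications.** At $d=\lceil e^{K^2}\rceil$, the theorem covers every memory size that is polynomial or quasi-polynomial in $d$. Over this whole range, extra memory improves on four vectors by at most a logarithmic factor. More rounds and more local work do not help either.

**Corollary 3.** *Fix $\Delta,L,\sigma_T>0$ and $\sigma_G,N,T$ with $\sigma^2\le\Delta L$ and $NT\ge\sigma_G^2/\sigma_T^2$. Fix $b\ge2$, and let $d=\lceil e^{K^2}\rceil$ and $S=d^b$. As $K\to\infty$, the minimax value of $\mathbb E\|\nabla F_K(\theta_K)\|^2$ over $S$-bit learners is*

$$
\widetilde\Theta\big(\sigma_T\sqrt{\Delta L/K}\big).
$$

**Remark 4 (Relation to prior analyses).** For i.i.d. smooth tasks, one pass of a variance-reduced method gives squared gradient norm $O(K^{-2/3})$ on the population loss (Fang et al., 2018; Cutkosky and Orabona, 2019). So no population lower bound can yield Theorem 2. In particular, the $K^{-1/2}$ bound of Arjevani et al. (2023) looks similar, but it concerns the population loss and lets the individual losses be much less smooth than their mean. Koren et al. (2022) showed that one-pass SGD can fit the population better than its own sample on non-smooth convex problems. Theorem 2 gives a gap of this kind that no bounded-memory method avoids.

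### 4.4 Intuitions and Proof Sketch

Take $\Delta=L=\sigma_T=1$ and a target gradient norm $\rho$. About $\rho^{-3}$ tasks suffice to find a point that is nearly stationary for the *unused* tasks. The used tasks may behave differently at that point, and they shift the joint gradient by up to $\rho^{-3}/K$. This is acceptable when $K\gtrsim\rho^{-4}$, which gives Theorem 1. The lower bound shows that this cost cannot be avoided.

1. **Stationary points encode long paths.** We hide a Gaussian direction at each node of a very large tree. Each task sees it with signal-to-noise ratio $\rho$. To be nearly stationary, a model must encode a path of $J\approx1/\rho$ sign vectors, most of them correlated with the hidden directions.
2. **Each step leaves traces.** Finding a correlated sign vector creates an excess correlation with about $\rho^{-2}$ of the tasks. We say these tasks *mark* the step.
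3. **Memory orders the marks.** The learner cannot store a task's data at all nodes. So tasks that mark early steps must arrive before tasks that mark later steps. About $\rho^{-3}$ distinct tasks mark the first half of the path, and they are gone before its endpoint is known.
4. **The marking tasks move the gradient.** At the endpoint, these tasks either agree with the others or jointly deviate from them. Later tasks do not reveal which. This leaves an uncertainty of $\rho^{-3}/K$.

The main difficulty is step 1. A smooth loss must convert a continuous vector into a discrete label, among far more labels than there are dimensions, without creating saddle points where the learner could stop. We do this with registers that keep a high-scoring label and break ties in many random ways at once.

## 5. Conclusion and Limitations

The optimal dimension-free rate for replay-free learning of smooth non-convex tasks in random order is $\widetilde\Theta(K^{-1/2})$ in squared gradient norm. The lower bound uses exponential dimension and loses a large power of $\log K$. Faster rates may be possible in low dimension. We treat the regime $\sigma^2\le\Delta L$ with exact client gradients, and we do not prove that the dependence on $\sigma_G$ is optimal. Algorithm 1 is designed for the worst case, and we make no empirical claim for it.

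## Appendix A. Related Work

**Continual learning.** Evron et al. (2022) showed that random order limits forgetting in linear regression. Optimal or near-optimal rates are now known for jointly realizable linear and convex tasks (Levinstein et al., 2025; Dereziński and Dong, 2026; Schliserman and Koren, 2026). Cai and Diakonikolas (2025) treat convex tasks that recur. Memory lower bounds are known for exact continual learning (Knoblauch et al., 2020) and for PAC learning (Chen et al., 2022). These results do not address stationarity of smooth non-convex losses in random order.

**Federated continual learning.** The closest work is Xu and Li (2026a), whose objective and heterogeneity assumptions we use. Their later method (2026b) reconstructs historical gradients. It converges to a heterogeneity-dependent neighborhood, which vanishes under an additional smallness condition.

**Techniques.** We borrow the following ideas.

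- Chain constructions come from Carmon et al. (2020), and confining noise to the front of the chain comes from Arjevani et al. (2023). Peng et al. (2026) use weak dense signals to keep individual losses smooth.
- Step 2 is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). Livni (2022) and Attias et al. (2024) apply such arguments in convex optimization.
- The memory argument is related to presampling (Unruh, 2007).
- The registers use DeVore's (2007) codewords and exponential perturbations as in Kalai and Vempala (2005). Expanders repair faults as in Pippenger (1985).

## Appendix B. Detailed Notation and the Hard Instance

### B.1 Parameters and standard facts

Fix $p$ and let $K$ be large. In the lower bound $\kappa=\Delta L/\sigma_T^2\in[1,K^{1/6}]$, and all asymptotics are uniform in $\kappa$ and in the learner. The letters $c,C$ denote positive absolute constants.

Let $D=2^H$ be the least power of two that is at least $K^{\max\{50,2p\}}$. Then $H\le\ln^2K$. Let $J$ be the largest even integer at most $(\kappa^3K/H^{34})^{1/4}$, and define $\rho$ by $K=H^{34}J/\rho^3$. It follows that

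$$
\kappa/2\le\rho J\le\kappa,\qquad(\kappa/K)^{1/4}\le\rho\le K^{-1/5},\qquad J\le\rho^{-2}.\tag{1}
$$

Set $\mu=e^{-27}$, $\delta=K^{-6}$, $\Gamma=H^3$, $W=H^7$ and $q=D^{10}$.

On $\mathbb R^D$ we use the normalized quantities $\langle y,u\rangle=\frac1D\sum_ky_ku_k$, $|y|^2=\langle y,y\rangle$ and $|u|_1=\frac1D\sum_k|u_k|$. We normalize likewise on $\mathbb R^B$ for $B\subseteq[D]$. We identify $\mathbb C$ with $\mathbb R^2$.

Fix smooth monotone functions with values in $[0,1]$:

- $\varphi=0$ on $(-\infty,1]$ and $\varphi=1$ on $[2,\infty)$;
- $\psi=1$ on $[0,0.1]$ and $\psi=0$ on $[0.2,\infty)$;
- $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$.

Let $\mathrm{sq}$ be a bounded, $1$-Lipschitz radial map with bounded second derivative that is the identity on the ball of radius $10$.

We use four standard facts.

**(F1)** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.

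**(F2)** Condition a product measure on an event of probability $P$. At most $\ln(1/P)/(2\epsilon^2)$ marginals move by $\epsilon$ or more in total variation. This follows from superadditivity of relative entropy and Pinsker's inequality.

**(F3)** Let finitely many functions $h_\ell$ be $G$-Lipschitz and $G$-smooth, with $G\ge1$. Their *smoothed maximum* is the Moreau envelope

$$
V(X)=\min_{X'}\big\{\max_\ell h_\ell(X')+2G^2\|X-X'\|^2\big\}.
$$

It is $O(G^2)$-smooth. At the minimizer $X'$, the gradient $\nabla V(X)=4G^2(X-X')$ is a convex combination of the gradients $\nabla h_\ell(X')$ of the functions maximal at $X'$ (see Davis and Drusvyatskiy, 2019). Consequently $\|X-X'\|\le1/(4G)$, those functions are within $1/2$ of the maximum at $X$, and $|V-\max_\ell h_\ell|\le1$.

**(F4)** There is an absolute $r\ge2$ such that every large enough set carries an $r$-regular multigraph in which each subset of density $f$ has a neighborhood of density at least $\min\{20f,0.9\}$. This follows from Friedman (2008) and the neighborhood bound of Tanner (1984).

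### B.2 The random data

A *path* is a sequence $v=(\ell_1,\dots,\ell_j)$ of vectors in $\{\pm1\}^D$, with $0\le j\le J$. Its prefix of length $j'$ is $v_{j'}$. It is *complete* if $j=J$.

For each incomplete path, independently, draw $u(v)\sim N(0,I_D)$ conditioned on

$$
\mathcal T=\{u:|u|\le8,\ |u|_1\ge6\mu\}.
$$

Task $i$ receives $g_i(v)=u(v)+\xi_i(v)/\rho$, where the $\xi_i(v)\sim N(0,I_D)$ are independent. Let $\hat g_i(v)$ be the projection of $g_i(v)$ onto $\{|g|\le3/\rho\}$.

For each complete path, independently, draw a uniform angle $\vartheta(v)$ and an independent frequency $\nu(v)$. The frequency is $0$ with probability $1/2$, and otherwise uniform on $[0,2K]$. Given everything so far, task $i$ receives independent *tags* $\tau_i(v)\in\{\pm1,\pm\mathrm i\}$ with law

$$
Q\Big(\cdot\,\Big|\,\vartheta(v)+\nu(v)\sum_{j\le J/2}\langle\ell_j,g_i(v_{j-1})\rangle\Big),\qquad Q(\tau|a)=\tfrac14\big(1+\tfrac12\langle\tau,e^{\mathrm ia}\rangle\big).
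$$

The mean of $Q(\cdot|a)$ is $e^{\mathrm ia}/4$. Given $\Theta=(u,\vartheta,\nu)$, the task data $(g_i,\tau_i)$ are i.i.d.

The *score* of a path for task $i$ is

$$
\mathrm{sc}_i(v)=\mathrm{clip}_{[-1,1]}\sum_j\Big(\min\{\langle\ell_j,g_i(v_{j-1})\rangle/\mu,\ 5\}-4\Big).
$$

Define $\mathrm{sc}_*(v)$ by the same formula with $u$ in place of $g_i$. Call $v$ *sound* if $\mathrm{sc}_*(v)\ge-1/4$.

Put $\zeta_{ij}(v)=\langle\ell_j,\xi_i(v_{j-1})\rangle/\rho$. Task $i$ *marks* step $j$ of $v$ if $|\zeta_{ij}(v)|>\delta$. The path is *chronological* if $i'\le i$ whenever $i'$ marks an earlier step than a step that $i$ marks.

On a chronological path, a task that marks several steps is the first or last marker of each of them. We call such a task *shared*. Each step has at most two shared markers.

### B.3 Registers

A register has a set of labels: the sign strings of some fixed length at most $JD$, and possibly a symbol $\bot$. Identify the labels with distinct polynomials over $\mathbb F_q$ of degree at most $D^2$. Let $c_\ell\in\mathbb R^{q^2}$ be the indicator of the graph of $\ell$, divided by $\sqrt q$. In the standard inner product,

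$$
\|c_\ell\|=1,\qquad0\le\langle c_\ell,c_{\ell'}\rangle\le D^{-8}\quad(\ell\ne\ell').
$$

A *seed* $\omega=(a,P)$ consists of $a\in\mathbb F_q$ and a polynomial $P$ of degree less than $K$. Let $\Omega$ be the set of seeds, with the uniform measure. Fix a bijection $\iota:\mathbb F_q\to[q]$ and define

$$
\gamma_\omega(\ell)=\Gamma\ln\frac q{\iota(P(\ell(a)))}\in[0,7H^4].
$$

The variables of a register are a *buffer* $b$ and one *selector* $x_\omega$ per seed, all in $\mathbb R^{q^2}$. Its parameters are a strength $\Lambda$, a score $\mathrm{sc}$ with values in $[-1,1]$, and an input sub-probability vector $p^{\rm in}$ on the labels. Its potential is

$$
\mathcal R=H\sum_\ell p^{\rm in}(\ell)\tanh\langle b,c_\ell\rangle-\tfrac12\|b\|^2+\Lambda\,\mathbb E_\omega\big[V_\omega-\tfrac12\|x_\omega\|^2\big].
$$

Here $V_\omega$ is the smoothed maximum, with $G=CW$, of the functions

$$
h_\ell=4W\varphi(\langle b,c_\ell\rangle)+W\,\mathrm{sc}(\ell)+\gamma_\omega(\ell)+\langle x_\omega,c_\ell\rangle.
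$$

For $\ell=\bot$, replace the value of $\varphi$ by $1$ and use score $0$. If the score depends on a further variable, the smoothing is also in that variable.

A selector $x$ *outputs* label $\ell\ne\bot$ with probability $\psi(\|x-c_\ell\|)$. At most one of these numbers is nonzero.

### B.4 The tasks

We construct sets $I_0,\dots,I_J$ of selectors. A selector $s\in I_j$ outputs a sub-probability vector $p_s$ on paths of length $j$. The set $I_0$ consists of one dummy selector, of weight $1$, that always outputs the empty path. Stage $j$ builds $I_j$ from $I_{j-1}$ in three parts.

**Direction variables.** Each $s\in I_{j-1}$ has a variable $y_s\in\mathbb R^D$.

**Interval registers.** There is one for each $s\in I_{j-1}$, each dyadic interval $B\subseteq[D]$ of size $2^h$, and each $(\omega_1,\dots,\omega_h)\in\Omega^h$.

- Its labels are $\{\pm1\}^B$, with score $\frac1{|B|}\sum_{k\in B}\ell_k\tanh y_{s,k}$.
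- Its strength is $H^2$ and its weight is $|B|/(D|I_{j-1}||\Omega|^h)$.
- Its selectors are indexed by $(s,B,\omega_1,\dots,\omega_{h+1})$. They give any leftover output probability to the all-ones label.
- For $h=0$ its input is uniform. Otherwise its input is the product of the outputs of the two selectors $(s,B',\omega_1,\dots,\omega_h)$, where $B'$ ranges over the halves of $B$.

**Path registers.** Let $O_j=I_{j-1}\times\Omega^{H+1}$ index the selectors with $B=[D]$. Write $p_o$ for the output of $o\in O_j$ and $s(o)$ for its first coordinate. Put a graph as in (F4) on $O_j$. Each $o\in O_j$ has a path register.

- Its labels are $\bot$ and the paths of length $j$. In task $i$ the score is $\mathrm{sc}_i$.
- Its strength is $H^{12}$ for $j<J$ and $H^{12}/\rho$ for $j=J$. Its weight is $1/|O_j|$.
- Its input is $p^{\rm in}(v\ell)=\frac1r\sum_{o'\sim o}p_{s(o')}(v)\,p_{o'}(\ell)$.

The selectors of these registers form $I_j$. Finally, each $s\in I_J$ has a variable $t_s\in\mathbb C$.

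A buffer has the weight of its register, and a selector has $1/|\Omega|$ times that weight. The variables $y_s$ and $t_s$ have the weight of $s$. The squared norm of a point $X$ is the weighted sum of the squared norms of its variables. This defines a Euclidean space, and gradients refer to its inner product. Its dimension is at most $\exp(CJH^2K)\le e^{K^2}$.

Define

$$
a_j=\mathbb E_{s\in I_j}\sum_vp_s(v),\qquad A_j=a_j+\dots+a_J,\qquad G_{ij}=\mathbb E_{s\in I_j}\sum_vp_s(v)\langle\mathrm{sq}(y_s),\hat g_i(v)\rangle,
$$

and

$$
\begin{aligned}
U_i={}&\sum_{\text{registers}}\text{weight}\cdot\mathcal R+H^{11}\sum_{j<J}\Big[\chi(A_j)G_{ij}-\tfrac12\mathbb E_{s\in I_j}|y_s|^2\Big]\\
&+\frac1\rho\,\mathbb E_{s\in I_J}\Big[\sum_vp_s(v)\langle\mathrm{sq}(t_s),\tau_i(v)\rangle-\tfrac12|t_s|^2\Big].
\end{aligned}
$$

The function $U_i$ depends on the data only through $(g_i,\tau_i)$. The loss $f_i$ will be a rescaling of $-U_i$. We write $\bar U$, $\bar g$ and $\bar\tau$ for the averages of $U_i$, $\hat g_i$ and $\tau_i$ over the tasks.

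## Appendix C. Lemmas

**Lemma 5 (Regularity).** *For every realization of the data, each $U_i$ is $H^C/\rho$-smooth, and*

$$
\|\nabla U_i-\nabla U_{i'}\|\le H^C/\rho,\qquad\sup U_i-U_i(0)\le H^CJ.
$$

*Proof.* First consider the gated sum $\sum_j\chi(A_j)G_{ij}$. A nonnegative function $h$ with bounded Hessian satisfies $\|\nabla h\|^2\le Ch$. Applying this to the output probabilities gives

$$
\|\nabla a_j\|^2\le Ca_j,\qquad|G_{ij}|\le Ca_j/\rho,\qquad\|\nabla G_{ij}\|^2\le Ca_j/\rho^2.
$$

The Hessians of $a_j$ and $G_{ij}$ have norms at most $C$ and $C/\rho$. Different indices $j$ involve disjoint variables, so $\|\nabla A_j\|^2\le CA_j$ and $\|\nabla^2A_j\|\le C$. Only indices with $A_j\le3$ contribute, and their $a_j$ sum to at most $3$. The product rule and Cauchy–Schwarz therefore bound the gated sum and its first two derivatives by $C/\rho$.

The rest of $U_i$ is a weighted sum of $H^{O(1)}/\rho$-smooth terms, each involving at most three variables. The terms that contain a variable have total weight $O(H)$ times its own. For $y_s$ this count uses $\sum_{|B|=2^h}\frac{|B|}D|y_B|^2=|y|^2$. Adding Taylor remainders proves smoothness.

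Tasks differ only in the gated sum, the tag term and the functions $V_\omega$ of path registers. The task-dependent part of the tag term has gradient norm $O(1/\rho)$. The functions $V_\omega$ contribute gradient norm $H^{O(1)}$ at each stage $j<J$, and $H^{O(1)}/\rho$ at stage $J$, on disjoint variables. Since $\sqrt J\le1/\rho$, the second claim follows.

Each register potential is at most $\Lambda H^{O(1)}$ everywhere, and at least $-\Lambda H^{O(1)}$ at the origin. The registers of a stage have total weight $H+2$. The remaining terms gain at most $H^{O(1)}/\rho$, and $1/\rho\le2J$. ∎

Given all task data, the vectors $u(v)$ are independent. The law of $u(v)$ is

$$
N\big(\hat u(v),(1+K\rho^2)^{-1}I\big)\ \text{conditioned on }\mathcal T,\qquad\hat u(v)=\frac{\rho^2}{1+K\rho^2}\sum_ig_i(v).\tag{2}
$$

The tags play no role here, because their law given $g$ does not involve $u$. Let $\pi(v)$ be the mass that the unconditioned Gaussian in (2) gives to $\mathcal T$.

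**Lemma 6 (Typical data).** *With probability $1-o(1)$, the following event $\mathcal E$ holds.*

1. *Every path satisfies $\sum_{i,j}\zeta_{ij}(v)^2\le9J/\rho^2$.*
2. *Every incomplete path satisfies $|\bar g(v)-u(v)|\le1/H$.*
3. *Every complete path has at most $J/16$ proper prefixes with $\pi<1/2$.*

*Proof.* There are $2^{JD}$ complete paths and fewer incomplete ones. We take union bounds over them.

(1) For a complete path, $D\rho^2\sum\zeta_{ij}^2$ is chi-squared with $KJ\le DJ$ degrees of freedom. By (F1), it exceeds $9DJ$ with probability at most $e^{-2DJ}$. The bound passes to prefixes.

(2) We have

$$
\rho\,|\bar g(v)-u(v)|\le\Big|\frac1K\sum_i\xi_i(v)\Big|+\frac1K\sum_i\big(|\xi_i(v)|-2\big)_+.
$$

The right side is $2/\sqrt{KD}$-Lipschitz in the Gaussian coordinates. Its mean is at most $2/\sqrt K$, since $(a-2)_+\le|a^2-1|$. By (F1), it exceeds $6\sqrt{J/K}$ with probability at most $e^{-2DJ}$. Finally, $6\sqrt{J/K}\le\rho/H$.

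(3) For standard Gaussian $u$, (F1) gives $\Pr(|u|>8)\le e^{-24D}$. Since $\mathbb Ee^{-\lambda|u_1|}\le1/\lambda$, we also have $\Pr(|u|_1<6\mu)\le(6e\mu)^D\le e^{-24D}$.

Under the unconditioned prior, $\mathbb E(1-\pi)=\Pr(\mathcal T^c)$, so $\Pr(\pi<1/2)\le4e^{-24D}$. Conditioning on $\mathcal T$ at most doubles this probability. The events are independent across prefixes. The total failure probability is at most $2^{JD}2^J(8e^{-24D})^{J/16}=o(1)$. ∎

Now fix a point $X$. Call a variable *calm* if its component of $\nabla\bar U(X)$ has unweighted norm at most $1$. The variables that are not calm have total weight at most $\|\nabla\bar U(X)\|^2$.

The *list* of a register consists of the labels with $\langle b,c_\ell\rangle\ge1$, together with $\bot$ if the register has it. A label is *saturated* if $\langle b,c_\ell\rangle\ge2$ or $\ell=\bot$. In an interval register, let $\mathrm{sc}_*=\mathrm{sc}_i$ be the common score.

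For a seed $\omega$, the *reference value* of a listed label is $h_\ell$, computed with $\mathrm{sc}_*$ and without the term $\langle x_\omega,c_\ell\rangle$. Its *lead* is this value minus the largest reference value of another listed label. The label is a *contender* if its lead is at least $-6$, and the *winner* if its lead exceeds $6$. A winner is the only contender.

**Lemma 7 (One register).** *Suppose $\mathcal E$ holds, and consider a register whose buffer is calm.*

1. *Its list has at most $CH^{19}/\rho\le K$ labels. Every label with $p^{\rm in}(\ell)\ge1/(2r)$ is saturated.*
2. *If $\ell$ is a contender and $\ell'$ is saturated, then $\mathrm{sc}_*(\ell)\ge\mathrm{sc}_*(\ell')-8H^{-3}$.*
3. *For every subset $\mathcal L$ of the list,*
$$
\Pr_\omega(\mathcal L\text{ contains a winner})\ge(1-14/\Gamma)\Pr_\omega(\mathcal L\text{ contains a contender})-D^{-3}.
$$
4. *Suppose $99\%$ of the tasks satisfy $|\mathrm{sc}_i-\mathrm{sc}_*|\le1/W$ on the whole list. Then a calm selector is within $0.1$ of the winner's codeword, if there is a winner. It is farther than $0.2$ from the codeword of every non-contender.*

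*Proof.* (1) By (F3), calmness means

$$
b=H\sum_\ell p^{\rm in}(\ell)\,\mathrm{sech}^2(\langle b,c_\ell\rangle)\,c_\ell+\sum_\ell\beta_\ell c_\ell+e,\qquad\|e\|\le1.
$$

Here $\beta_\ell\ge0$, $\sum\beta_\ell\le C\Lambda W$, and $\beta_\ell=0$ when $\langle b,c_\ell\rangle>3$. Pairing with $b$ gives $\|b\|^2\le C\Lambda W\le CH^{19}/\rho$. If $k$ labels have $\langle b,c_\ell\rangle\ge1$, then $k^2\le\|b\|^2(k+k^2D^{-8})$. Thus $k\le2\|b\|^2$.

Pairing with $c_\ell$ shows that $w=\langle b,c_\ell\rangle$ satisfies $w\ge Hp^{\rm in}(\ell)\,\mathrm{sech}^2w-1$, because codewords have nonnegative inner products. If $p^{\rm in}(\ell)\ge1/(2r)$ and $H$ is large, this forces $w>2$.

(2) Comparing reference values gives $W\mathrm{sc}_*(\ell)+7H^4\ge W\mathrm{sc}_*(\ell')-6$.

(3) The listed polynomials take distinct values at $a$, except with probability $K^2D^{-8}$. When they do, the numbers $\iota(P(\ell(a)))$ are independent and uniform. We may write them as $\lceil qe^{-E_\ell}\rceil$ with independent standard exponentials $E_\ell$. Except with probability $K/\sqrt q$, all $e^{-E_\ell}\ge q^{-1/2}$, and then $|\gamma_\omega(\ell)-\Gamma E_\ell|\le1/4$. So this coupling fails with probability at most $D^{-4}$.

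With perturbations $\Gamma E_\ell$, condition on all but one of them and use $\Pr(E>t+s)\ge e^{-s}\Pr(E\ge t)$. For each label this gives

$$
\Pr(\text{lead}>7)\ge e^{-14/\Gamma}\Pr(\text{lead}\ge-7).
$$

Transfer the inequality through the coupling and sum over $\mathcal L$. The winning events are disjoint, so the claim follows.

(4) The gradient component of a selector is $\Lambda(\bar c-x_\omega)$ plus contributions from terms that use its output. Here $\bar c$ is the task average of the convex combinations of codewords given by (F3).

Input terms of other registers contribute $O(H)$. For a path selector, the gated sum contributes $O(H^{11})$, by the computation in Lemma 5 with $|\bar g|\le9$. For a final path selector, the tag term contributes $O(1/\rho)$. In every case the total is $O(\Lambda/H)$. So a calm selector satisfies $\|x_\omega-\bar c\|\le0.01$, and in particular $\|x_\omega\|\le1.01$.

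Some label is saturated: either $\bot$, or an input label of probability at least $1/4$. Its value $h_\ell$ is at least $3W-2$, whereas an unlisted label has value at most $W+7H^4+2$. Hence only listed labels occur in $\bar c$.

For an agreeing task, each listed $h_\ell$ is within $2.01$ of its reference value. By (F3), that task's combination uses only contenders. Thus $\bar c$ puts mass at least $0.99$ on contenders. If $\ell$ is the winner, then $\|x_\omega-c_\ell\|\le0.03$. If $\ell$ is not a contender, then $\langle x_\omega,c_\ell\rangle\le0.03$. ∎

Call $s\in I_j$ *live* if its selector is within $0.1$ of $c_v$ for a sound path $v$. The dummy selector is live. Let $w_j\le a_j$ be the fraction of live selectors in $I_j$.

**Lemma 8 (Stationary points encode complete paths).** *Suppose $\mathcal E$ holds and $\|\nabla\bar U(X)\|\le1/H$. Suppose all paths listed in registers with calm buffers are chronological. Then $w_J\ge0.1$.*

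*Proof.* **Tasks agree on scores.** We have $|\mathrm{sc}_i(v)-\mathrm{sc}_*(v)|\le\sum_j|\zeta_{ij}(v)|/\mu$. On a chronological path, this exceeds $1/W$ only if task $i$ is shared or some $|\zeta_{ij}|$ exceeds $\mu/(2W)$. By Lemma 6(1), there are at most $CW^2J/\rho^2$ such tasks. Summing over a list, the fraction of tasks that disagree is at most

$$
CH^{33}J/(\rho^3K)=C/H.
$$

So Lemma 7(4) applies to every register with a calm buffer.

Let $e_j$ be the weight of the non-calm variables created in stage $j$. Then $\sum_je_j\le H^{-2}$.

**Active selectors are mostly live.** In a path register, $\bot$ is saturated and has score $0$. By Lemma 7(2), every contending path is sound. A calm selector with a calm buffer and a nonzero output has a contending path. Applying parts (3) and (4) of Lemma 7 to the listed paths gives

$$
w_j\ge0.9a_j-2e_j-D^{-3}.\tag{3}
$$

**Live selectors produce more live selectors.** We claim that, if $j<J$ and $A_j\le2$,

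$$
w_{j+1}\ge\min\{9w_j,0.8\}-60He_{j+1}.\tag{4}
$$

Take a live $s\in I_j$ with path $v$ and calm $y=y_s$. The interval registers contribute at most $(H+1)H^2W$ to the gradient in $y$. Since $\chi(A_j)=1$, we obtain

$$
\big|\mathrm{sq}'(y)^\top\bar g(v)-y\big|\le C/H.
$$

Hence $|y|<10$, and Lemma 6(2) gives $|y-u(v)|\le C/H$.

Assign to each interval selector above $s$ a most likely output label $\ell$. Its probability is at least $1/2$. Define its *deficit* as

$$
\frac1{|B|}\sum_{k\in B}\big(|\tanh y_k|-\ell_k\tanh y_k\big)\in[0,2].
$$

In a register with a calm buffer, the concatenation of the two assigned input labels is saturated. At a leaf, both labels are saturated. By Lemma 7(3), all but an $O(H^{-3})$ fraction of the seeds have a winner. For such a seed, a calm selector has deficit at most $8H^{-3}$ plus the average deficit of the two input selectors. At a leaf we take that average to be zero.

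Unroll this over the $H+1$ levels. At $B=[D]$, the deficit averaged over seeds is at most $O(H^{-2})$ plus twice the non-calm weight above $s$, measured relative to the weight of $s$.

Call $o\in O_{j+1}$ *good* if $s(o)$ is live, $y_{s(o)}$ is calm and the deficit of $o$ is at most $1/H$. By Markov's inequality, the good indices have density

$$
f\ge w_j/2-3He_{j+1}.
$$

Let $\ell$ be the label of a good index, put $u=u(v)$, and let $\mathcal W=\{k:\ell_ku_k<0\}$. Since $|y-u|\le C/H$, we have $\frac1D\sum_{\mathcal W}\tanh|u_k|\le C/H$. The inequality $a\le(1+a)\tanh a$ for $a\ge0$ and Cauchy–Schwarz give $\frac1D\sum_{\mathcal W}|u_k|\le CH^{-1/2}$. Therefore $\langle\ell,u\rangle\ge5\mu$, and $\mathrm{sc}_*(v\ell)\ge3/4$.

By (F4), a fraction at least $\min\{20f,0.9\}$ of the next path registers have a good neighbor. If such a register has a calm buffer, it has a saturated label of score at least $3/4$. Then $\bot$ is never a contender, and at least $0.9$ of its seeds have a sound winner. Removing the non-calm buffers and selectors proves (4).

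**Conclusion.** Let $j_*$ be the largest index with $A_{j_*}\ge1$. It exists because $a_0=1$. Then $A_j\le2$ for all $j\ge j_*$. By (3) and $w_0=1$, we have $\sum_{j\ge j_*}w_j\ge0.85$.

Suppose $w_J<0.1$. If $w_j\ge0.08$ for some $j_*\le j<J$, then (4) makes every later value at least $0.7$, a contradiction. Otherwise, summing (4) gives

$$
1>A_{j_*+1}\ge\sum_{j>j_*}w_j\ge9\sum_{j_*\le j<J}w_j-o(1)\ge6.75-o(1),
$$

again a contradiction. ∎

For the remaining lemmas, fix the coins of a learner with $S\le e^{\sqrt D}$. Give it the data $(g_i,\tau_i)$ in the order $i=1,\dots,K$, and write $\Pi=(\Pi_1,\dots,\Pi_K)$.

For a given $\Pi$, let $\mathcal S_i$ be the event that the data of task $i$ take state $\Pi_{i-1}$ to state $\Pi_i$. Given $\Theta$ and $\Pi$, the tasks remain independent. Task $i$ has its original law conditioned on $\mathcal S_i$.

For a complete path $v$, define

$$
\lambda_{i,v}(\tau)=\Pr\big(\mathcal S_i\mid\Theta,\xi_i,\tau_i(v)=\tau\big),
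$$

with the two states held fixed. This function does not depend on $\vartheta(v)$ or $\nu(v)$. Call $v$ *light* for task $i$ if $\max\lambda_{i,v}\le(1+K^{-2})\min\lambda_{i,v}$.

**Lemma 9 (Memory orders the marks).** *Let $\mathcal V$ be a set of at most $e^{K^3}$ paths determined by $\Pi$. With probability $1-o(1)$:*

1. *every path in $\mathcal V$ is chronological;*
2. *if task $i'$ marks a step of a complete path, that path is light for every $i<i'$.*

*Proof.* Put $p_0=e^{-\sqrt D}$. A fixed task marks a fixed step of a fixed path with probability at most

$$
2e^{-D\rho^2\delta^2/2}\le e^{-D^{0.7}}=:p_1.
$$

Call a complete path *heavy* for $i$ if it is not light. Call an incomplete path $v$ heavy for $i$ if some sign vector $\ell$ satisfies

$$
\Pr\big(|\langle\ell,\xi_i(v)\rangle|>\rho\delta\mid\Theta,\mathcal S_i\big)\ge p_0.
$$

There are only $2^S$ possible next states. So, except with probability $2/K$, both $\Pr(\mathcal S_i\mid\Theta)$ and $\Pr(\mathcal S_i\mid\Theta,\xi_i)$ are at least $2^{-S}K^{-2}$ for every $i$.

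At a heavy incomplete path, conditioning moves the law of $\xi_i(v)$ by at least $p_0/2$. At a heavy complete path, it moves the law of $\tau_i(v)$ given $(\Theta,\xi_i)$ by at least $K^{-2}/24$, because each tag value has probability at least $1/8$. Applying (F2) to each of these two product measures bounds the number of heavy paths for $i$ by $e^{4\sqrt D}$.

The heavy paths for $i$ are determined by $\Theta$ and the first $i$ tasks. They are therefore independent of $\xi_{i'}$ for $i'>i$. Except with further probability $K^2Je^{4\sqrt D}p_1=o(1)$, no task marks a step of a path that is heavy for an earlier task. This proves (2).

Now condition on $(\Theta,\Pi)$, which fixes $\mathcal V$. If $v_{j-1}$ is not heavy for $i$, then $i$ marks step $j$ of $v$ with probability below $p_0$. Hence, except with probability $e^{K^3}KJp_0=o(1)$, whenever $i$ marks step $j$ of some $v\in\mathcal V$, the prefix $v_{j-1}$ is heavy for $i$. No later task then marks an earlier step. This proves (1). ∎

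For a complete path, put $z_i(v)=\sum_{j\le J/2}\zeta_{ij}(v)$. Let $i_0(v)$ be the last task that marks a step in the first half, or $0$ if there is none. Then

$$
|z_i(v)|\le J\delta\le K^{-5}\qquad\text{for }i>i_0(v).\tag{5}
$$

**Lemma 10 (Fingerprints).** *There is an integer $m_*\asymp J/\rho^2$ with the following property. Let $v$ be a complete path chosen as a function of the task data. With probability $1-o(1)$, if $v$ is sound and chronological, then*

1. *at least $m_*$ tasks satisfy $|z_i(v)|\ge1/K$;*
2. *some task later than $i_0(v)$ marks a step of $v$.*

*Proof.* Apply Chebyshev's inequality under the posterior (2). Except with probability $2J/(D\delta^2)=o(1)$, every step with $\pi(v_{j-1})\ge1/2$ satisfies

$$
\big|\langle\ell_j,\hat u(v_{j-1})-u(v_{j-1})\rangle\big|\le\delta.
$$

Assume this and $\mathcal E$. Call step $j$ *rich* if

$$
\langle\ell_j,u(v_{j-1})\rangle\ge\mu,\qquad\pi(v_{j-1})\ge\tfrac12,\qquad\sum_i\zeta_{ij}^2\le144/\rho^2.
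$$

A step that fails the first condition adds at most $-3$ to the unclipped score, and any step adds at most $1$. By soundness, at most $(J+1)/4$ steps fail it. By Lemma 6, at most $J/16$ steps fail each of the other two. So each half of $v$ has at least $J/9$ rich steps.

The formula for $\hat u$ gives, at the prefix $v_{j-1}$,

$$
\rho^2\sum_i\zeta_{ij}=\langle\ell_j,u\rangle+(1+K\rho^2)\langle\ell_j,\hat u-u\rangle.
$$

At a rich step, the terms with $|\zeta_{ij}|>2/K$ therefore sum to at least $\mu/(2\rho^2)$. By Cauchy–Schwarz there are at least $\mu^2/(576\rho^2)$ of them.

All but two of these tasks mark no other step. If the step lies in the first half, they satisfy $|z_i|\ge2/K-J\delta\ge1/K$. Summing over rich steps proves (1).

A rich step in the second half has at least two markers. Neither precedes $i_0$, since the path is chronological. This proves (2). ∎

**Lemma 11 (The mean tag is unpredictable).** *Let a complete path $\mathbf v$ and a number $t\in\mathbb C$ be determined by $\Pi$. Let $\mathcal G$ be the event that $\mathbf v$ satisfies Lemma 10(1) and is light for every $i\le i_0(\mathbf v)$. Then*

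$$
\Pr\Big(\mathcal G\text{ and }|t-\bar\tau(\mathbf v)|\ge\frac{m_*}{64K}\Big)\ge\frac{\Pr(\mathcal G)}{20}.
$$

*Proof.* Fix a complete path $v$, and put

$$
\vartheta'=\vartheta(v)+\nu(v)\sum_{j\le J/2}\langle\ell_j,u(v_{j-1})\rangle\pmod{2\pi}.
$$

Given $(u,\xi)$, this angle is uniform and independent of $\nu=\nu(v)$. The tag $\tau_i=\tau_i(v)$ has law $Q(\cdot|\vartheta'+\nu z_i)$.

Condition on $u$, $\xi$, $\vartheta'$, $\Pi$, the angles and frequencies of all other complete paths, and the tags $\tau_i$ with $i>i_0$. This determines $t$ and the event $\mathcal G\cap\{\mathbf v=v\}$. Suppose that event holds.

Consider the *reference law* of $(\nu,\tau_1,\dots,\tau_{i_0})$, in which $\nu$ has its prior and the tags are then independent with laws $Q(\cdot|\vartheta'+\nu z_i)$. By Bayes' rule, the true conditional law has density with respect to it proportional to

$$
\prod_{i\le i_0}\lambda_{i,v}(\tau_i)\prod_{i>i_0}Q(\tau_i|\vartheta'+\nu z_i).
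$$

By lightness, (5) and $\nu\le2K$, this density is $1+O(1/K)$. So we may work under the reference law.

Given $\nu$, the average $\bar\tau(v)$ has variance at most $1/K$ and mean

$$
\bar m(\nu)=\bar m(0)+\frac{e^{\mathrm i\vartheta'}}{4K}\sum_{i\le i_0}\big(e^{\mathrm i\nu z_i}-1\big).
$$

Choose $m_*$ tasks with $|z_i|\ge1/K$. By (5), they all have $i\le i_0$. Let $Y=\sum(1-\cos\nu z_i)\in[0,2m_*]$, summed over these tasks. Then $|\bar m(\nu)-\bar m(0)|\ge Y/(4K)$.

For $\nu$ uniform on $[0,2K]$, each chosen task has $\mathbb E\cos\nu z_i=\sin(2Kz_i)/(2Kz_i)\le1/2$. So $Y\ge m_*/4$ with probability at least $1/8$. Under the prior, therefore, $\nu=0$ with probability $1/2$, and $|\bar m(\nu)-\bar m(0)|\ge m_*/(16K)$ with probability at least $1/16$.

Whatever $t$ is, it follows that $|t-\bar m(\nu)|\ge m_*/(32K)$ with probability at least $1/16$. By (1), we have $K^{-1/2}=o(m_*/K)$. Chebyshev's inequality now gives the claimed deviation with conditional probability at least $1/16-o(1)\ge1/20$. Sum over $v$. ∎

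## Appendix D. Complete Proofs

### D.1 Proof of Theorem 1

Choose the power of two $k_0$ with $k_0\le k<2k_0$. Condition on the *set* of the first $k$ tasks, and write $F=F_k$. Assumption 2 gives $F(0)-\inf F\le\Delta$. The window is a uniform ordered sample of $2n\le k/2$ of these tasks, drawn without replacement.

Let $F^t$ be the average of those among the $k$ tasks that were not used to form $m^t$. Put $e^t=m^t-\nabla F^t(\theta^t)$. Assumption 4 gives

$$
\|\nabla F^t-\nabla F\|\le2n\sigma/k.
$$

Each of $m^0-\nabla F(0)$ and $\nabla F^0(0)-\nabla F(0)$ has second moment at most $\sigma^2/n$. Thus $\mathbb E\|e^0\|^2\le4\sigma^2/n$.

For the next task, put $Z=\nabla\hat f-\nabla F^t$. Then

$$
e^{t+1}=(1-\alpha)e^t+\alpha Z(\theta^{t+1})+(1-\alpha)\big(Z(\theta^{t+1})-Z(\theta^t)\big)+(\nabla F^t-\nabla F^{t+1})(\theta^{t+1}).
$$

Given the window so far, the next task is uniform among the unused ones. The last three terms therefore have conditional mean zero. Their second moments are at most $\alpha^2\sigma^2$, $L^2\eta^2\|m^t\|^2$ and $4\sigma^2/k^2\le\alpha^2\sigma^2$, respectively. Squaring and summing yields

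$$
\alpha\sum_{t<n}\mathbb E\|e^t\|^2\le\frac{4\sigma^2}n+6n\alpha^2\sigma^2+3L^2\eta^2\sum_{t<n}\mathbb E\|m^t\|^2.\tag{6}
$$

Since $\eta\le1/(2L)$, smoothness gives

$$
F(\theta^{t+1})\le F(\theta^t)-\frac\eta2\|\nabla F(\theta^t)\|^2-\frac\eta4\|m^t\|^2+\eta\|e^t\|^2+\frac{4\eta n^2\sigma^2}{k^2}.
$$

Sum over $t$ and insert (6). The terms in $\|m^t\|^2$ can be dropped, because $3L^2\eta^2/\alpha\le1/4$. We obtain

$$
\mathbb E\|\nabla F(\theta_k)\|^2\le\frac{8\Delta L}{\sqrt\alpha\,n}+\frac{8\sigma^2}{\alpha n^2}+12\alpha\sigma^2+\frac{8n^2\sigma^2}{k^2}.
$$

We have $\sqrt\alpha\,k_0/8\le n\le\sqrt\alpha\,k_0/4$ and $\alpha^2k_0=\kappa\ge1$. So every term is $O(\alpha\sigma^2)=O(\sigma\sqrt{\Delta L/k})$. ∎

### D.2 Proof of Theorem 2

Fix the learner's coins, and let $X$ be its output on $U_1,\dots,U_K$. We first show

$$
\mathbb E\|\nabla\bar U(X)\|^2\ge cH^{-68}.\tag{7}
$$

We may assume $\Pr(\|\nabla\bar U(X)\|\le1/H)\ge1/2$, since otherwise (7) holds already.

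Let $\mathcal V$ contain the paths in all path-register lists of size at most $K$. Add each complete path whose codeword is within $0.1$ of a selector in $I_J$. This set is determined by $\Pi$ and has at most $e^{K^3}$ elements. Lemmas 6, 7(1), 8 and 9 give

$$
\mathbb Ew_J\ge0.05-o(1).
$$

Fix $s\in I_J$. Let $\mathbf v$ be the complete path whose codeword is within $0.1$ of that selector, or a fixed complete path if there is none. Up to an event of probability $o(1)$, if $s$ is live then $\mathbf v$ is sound and chronological. Lemmas 10 and 9(2) then imply the event $\mathcal G$ of Lemma 11.

Whether $s$ is live is determined by $(u,\Pi)$, which are among the conditioning variables in the proof of Lemma 11. That proof therefore also gives

$$
\Pr\Big(s\text{ is live and }|t_s-\bar\tau(\mathbf v)|\ge\frac{m_*}{64K}\Big)\ge\frac{\Pr(s\text{ is live})-o(1)}{20}.
$$

For live $s$, the gradient component in $t_s$ is $\rho^{-1}\big(\mathrm{sq}'(t_s)^\top\bar\tau(\mathbf v)-t_s\big)$. Its norm is at least $\rho^{-1}\min\{|t_s-\bar\tau(\mathbf v)|,9\}$. On the event above, this is at least $m_*/(64K\rho)\ge cH^{-34}$. Averaging over $s$ proves (7).

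It remains to rescale. Let $C$ be the exponent in Lemma 5, and set

$$
f_i(\theta)=-\frac{\sigma_T^2\rho}{LH^C}\,U_i\Big(\frac{L\theta}{\sigma_T}\Big).
$$

Embed this function isometrically in $\mathbb R^d$, ignoring any extra coordinates, and give it to every client. By Lemma 5, the tasks are $L$-smooth and their gradients differ by at most $\sigma_T$. Their initial gaps are at most $\sigma_T^2\rho J/L\le\Delta$. By (7) and (1),

$$
\mathbb E\|\nabla F_K(\theta_K)\|^2\ge\sigma_T^2\rho^2H^{-O(1)}\ge\sigma_T\sqrt{\Delta L/K}\,H^{-O(1)}.
$$

Since $H\le\ln^2K$, this is the required bound. It persists after averaging over the coins.

The random tasks are exchangeable, so permuting them uniformly does not change their law. Hence some fixed collection attains the bound under random order. They are also i.i.d. given $\Theta$, so some fixed $\Theta$ gives the i.i.d. statement. ∎

### D.3 Proof of Corollary 3

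For large $K$, Algorithm 1 uses fewer than $d^2$ bits, and $\sigma^2\le2\sigma_T^2$. Theorem 1 gives the upper bound. Since $d^b\le e^{K^3}$ for large $K$, Theorem 2 with $p=3$ gives the lower bound. ∎
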